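# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONSISTENCY OF THE EMPIRICAL ESTIMATOR OF THE REGULARITY INDEX

Claude

*Autonomous unpublished manuscript*

Berlinet and Servien gave sufficient conditions for the weak and strong consistency of an empirical estimator of the regularity index of a probability measure, based on independent observations. At any point where the index exists, we determine all deterministic sequences of radii tending to zero for which this estimator is weakly, or strongly, consistent. For independent observations, strong consistency is equivalent to a series test over dyadic blocks. For every $\theta>0$ we also obtain the exact conditions for consistency over the class of stationary absolutely regular sequences with the given marginal law and mixing coefficients $O(k^{-\theta})$. No density and no regularity of the sequence of radii are assumed.

*Keywords:* regularity index, small ball probability, strong consistency, absolute regularity, local empirical process

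*Classification:* 62G05, 62G20, 60F15

## 1. INTRODUCTION

This paper deals with the estimation of the second order behaviour of small ball probabilities. The regularity index $\alpha$ of a measure on $\mathbb R^d$, introduced by Beirlant et al. [1], is the exponent of the first correction to the ratio of ball measures at a Lebesgue point. It determines the bias and the limit law of nearest neighbour density estimators [1, 3]. Berlinet and Servien [4] estimated it from the numbers of independent observations in three balls with radii proportional to $\delta_n\to0$. They obtained weak consistency when $n\delta_n^{d+2\alpha}\to\infty$, and strong consistency when $n\delta_n^{2(d+\alpha)}/\ln n\to\infty$.

We replace these conditions by necessary and sufficient ones, for arbitrary deterministic radii $\delta_n\to0$. For independent observations and a positive limit ratio, the weak condition of [4] turns out to be exact, while strong consistency holds if and only if
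$$\sum_j\exp\Big(-\varepsilon\min_{2^j\le n<2^{j+1}}n\delta_n^{d+2\alpha}\Big)<\infty\qquad\text{for all }\varepsilon>0 .$$
We also solve the problem for stationary sequences with absolute regularity coefficients $O(k^{-\theta})$, summable or not. In that setting necessity refers to consistency for all sequences of the class, and a single sequence is shown to be least favourable for all choices of radii. The conditions involve $\alpha$, and we do not treat the automatic choice of the radii.

Several ideas come from earlier work. The form of the test recalls Prokhorov's criterion for the strong law [11]. For independent data and regular bandwidths, iterated logarithm conditions are classical for density estimators and tail empirical processes (Deheuvels [7], Varron [14]). They suggest the corresponding special case of our result. Deviation bounds made of a Gaussian and a polynomial term are known for sums of one function of a mixing sequence (Rio [13], Dedecker et al. [5]). Here we need such a bound localized to a small ball and uniform in the radius, together with a converse. The least favourable sequence is built on a Markov chain of Doukhan et al. [8]. Finally, the index is an analogue of the second order parameter of extreme value theory, which is used for mixing data by de Haan et al. [6] under additional conditions on joint tails. We know of no earlier necessary and sufficient condition for the estimator of [4].

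Section 2 fixes the notation and recalls the results we use. The theorems are stated in Section 3, proved in Section 4 and illustrated in Section 5.

## 2. NOTATION AND FORMER RESULTS

Fix a probability measure $\mu$ on $\mathbb R^d$, a point $x$ and a number $\tau>1$. Write $B_\delta$ for the open Euclidean ball of radius $\delta$ about $x$, $V_d$ for the volume of the unit ball, and $F(\delta)=\mu(B_\delta)$. Throughout, $x$ is a Lebesgue point with regularity index $\alpha=\alpha_x>0$, which means that
$$\frac{F(\delta)}{V_d\delta^d}=\ell+C_x\delta^\alpha+o(\delta^\alpha)\quad\text{as }\delta\downarrow0,\qquad \ell\ge0,\ C_x\ne0. \tag{1}$$
Thus $F(\delta)$ is of order $\delta^d$ if $\ell>0$, and of order $\delta^{d+\alpha}$ if $\ell=0$.

Let $\mu_n$ be the empirical measure of observations $X_1,\dots,X_n$ with law $\mu$, and put $\varphi_{n,\delta}=\mu_n(B_\delta)/(V_d\delta^d)$. Given positive numbers $\delta_n\to0$, the estimator of [4] is
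$$\widehat\alpha_n=\frac1{\ln\tau}\ln\frac{\varphi_{n,\tau^2\delta_n}-\varphi_{n,\tau\delta_n}}{\varphi_{n,\tau\delta_n}-\varphi_{n,\delta_n}} \tag{2}$$
when the ratio is defined and exceeds 1, and $\widehat\alpha_n=0$ otherwise.

**Theorem 2.1.** (Berlinet and Servien [4]) For independent observations, $\widehat\alpha_n\to\alpha$ in probability if $n\delta_n^{d+2\alpha}\to\infty$, and almost surely if $n\delta_n^{2(d+\alpha)}/\ln n\to\infty$.

For a strictly stationary sequence, let $\beta(k)$ be the supremum over $m$ of the total variation distance between the joint law of $(X_i)_{i\le m}$ and $(X_i)_{i\ge m+k}$ and the product of their laws. Put $\beta(0)=1$. For $0<\theta<\infty$, let $\mathcal M_\theta$ be the class of strictly stationary sequences with marginal $\mu$ and $\beta(k)=O(k^{-\theta})$. The class $\mathcal M_\infty$ consists of the independent sequences with marginal $\mu$, and $1/\infty=0$.

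Besides standard inequalities, we use the following results.

**(A)** (Berbee [2]) Any $m$ blocks of observations separated by gaps of length at least $L$ can be coupled with independent blocks having the same laws, so that all of them coincide with probability at least $1-m\beta(L)$.

**(B)** (Einmahl and Li [9, Section 3]) Let $Z_1,\dots,Z_m$ be independent centred vectors in a separable Banach space, let $r>2$, and put $\Lambda=\sup_{\|f\|\le1}\sum_iEf(Z_i)^2$, where $f$ is a linear functional. Then, for $t>0$,
$$P\Big(\max_{k\le m}\Big\|\sum_{i\le k}Z_i\Big\|\ge2E\Big\|\sum_{i\le m}Z_i\Big\|+t\Big)\le e^{-t^2/(3\Lambda)}+C_rt^{-r}\sum_iE\|Z_i\|^r .$$

**(C)** (a consequence of Rio [13, Theorem 2.2]) If $S$ is the sum of $L$ consecutive terms of a centred stationary sequence bounded by 1, and $r\ge2$ is even, then
$$ES^r\le C_r\Big[\Big(L\sum_{k<L}\beta(k)\Big)^{r/2}+L\sum_{k<L}(k+1)^{r-2}\beta(k)\Big].$$

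**(D)** (Kolmogorov; see [10, Lemma 8.1]) There are absolute constants $c_0,C_0>0$ with the following property. If $S$ is a sum of independent centred variables bounded by $K$, $B^2=ES^2$, $t\ge C_0B$ and $tK\le c_0B^2$, then $P(S>t)\ge e^{-t^2/B^2}$.

## 3. THE CONDITIONS FOR CONVERGENCE

Fix $\theta\in(0,\infty]$. For $n\ge3$ define
$$a_n=\begin{cases}
n\delta_n^{\,d+2\alpha+d/\theta}&\text{if }\ell>0\text{ and }1<\theta\le\infty\quad\text{(Case I)},\\[2pt]
n\delta_n^{\,2(d+\alpha)}/\ln n&\text{if }\ell>0\text{ and }\theta=1\quad\text{(Case II)},\\[2pt]
n\delta_n^{\,(d+\alpha)(1+1/\theta)}&\text{if }\ell=0\text{ or }\theta<1\quad\text{(Case III)}.
\end{cases} \tag{3}$$
Put $b_n=n^\theta\delta_n^{(d+\alpha)(1+\theta)}$ if $\theta<\infty$, and $1/b_n=0$ if $\theta=\infty$.

We now describe the least favourable sequence. Let $X$ have law $\mu$, let $R=\|X-x\|$, and let $W$ be an independent uniform variable on $(0,1)$. Then $\xi=F(R)+W\mu\{y:\|y-x\|=R\}$ is uniform on $(0,1)$ and, almost surely,
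$$X\in B_t\iff\xi<F(t)\qquad\text{for all }t>0. \tag{4}$$
Put $q(u)=u^{1/\theta}$, $\kappa=1+1/\theta$ and $\nu(du)=\kappa q(u)\,du$. Consider the Markov chain $(\xi_i)$ on $(0,1)$ which, from the state $u$, jumps to a new point with law $\nu$ with probability $q(u)$, and otherwise stays at $u$. Start it from the uniform law, which is invariant. Given the chain, draw the $X_i$ independently from the conditional law of $X$ given $\xi=\xi_i$.

We call $(X_i)$ the *reference sequence*. It depends only on $\mu$, $x$ and $\theta$, and it belongs to $\mathcal M_\theta$ by Lemma 4.4. For $\theta=\infty$ it is the independent sequence.

**Theorem 3.1.** (Weak consistency) Assume (1), $\delta_n\to0$ and $0<\theta\le\infty$. The following statements are equivalent.

(i) $\widehat\alpha_n\to\alpha$ in probability for every sequence in $\mathcal M_\theta$.

(ii) $\widehat\alpha_n\to\alpha$ in probability for the reference sequence.

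(iii) $a_n\to\infty$.

**Theorem 3.2.** (Strong consistency) Assume (1), $\delta_n\to0$ and $0<\theta\le\infty$. The following statements are equivalent.

(i) $\widehat\alpha_n\to\alpha$ almost surely for every sequence in $\mathcal M_\theta$.

(ii) $\widehat\alpha_n\to\alpha$ almost surely for the reference sequence.

(iii) For every $\varepsilon>0$,
$$\sum_{j\ge2}\ \max_{2^j\le n<2^{j+1}}\Big(e^{-\varepsilon a_n}+\frac1{b_n}\Big)<\infty. \tag{5}$$

In both theorems, under (iii), the convergence persists when $\delta_n$ is replaced in (2) by any random radii $\delta_n'\ge\delta_n$ that tend to zero in the same mode.

**Corollary 3.3.** Assume (1) and $\delta_n\to0$.

(a) In Case I, and whenever $\theta=\infty$, the term $1/b_n$ can be removed from (5). In these cases $a_n/\ln\ln n\to\infty$ implies (5), and is equivalent to (5) if $(a_n)$ is nondecreasing.

(b) In Case III with $\theta<\infty$, the exponential term can be removed from (5).

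(c) The condition $n\delta_n^{2(d+\alpha)}/\ln n\to\infty$ of Theorem 2.1 gives strong consistency on $\mathcal M_\theta$ for every $\theta>1$. If $\ell>0$, it is the exact condition for weak consistency on $\mathcal M_1$.

The sufficiency part extends to the nearest neighbour estimator, whose weak consistency was proved in [1] for independent observations with a density. Let $R_k$ be the distance from $x$ to its $k$th nearest observation and $f_k=k/(nV_dR_k^d)$. For positive integers $k_n$, that estimator is
$$\bar\alpha_n=\frac d{\ln\tau}\ln\frac{f_{\lfloor\tau^2k_n\rfloor}-f_{\lfloor\tau k_n\rfloor}}{f_{\lfloor\tau k_n\rfloor}-f_{k_n}},$$
with the same convention as in (2).

**Corollary 3.4.** Assume (1) with $\ell>0$, let $k_n/n\to0$, and put $\delta_n=(k_n/n)^{1/d}$. For every sequence in $\mathcal M_\theta$, $\bar\alpha_n\to\alpha$ in probability if $a_n\to\infty$, and almost surely if (5) holds for every $\varepsilon>0$.

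## 4. PROOFS

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, never depend on $n$ or $\delta$. Fix $\delta_0<1$ so small that $F(2\delta_0)\le1/2$ and the order of $F$ given after (1) is valid on $(0,2\delta_0]$.

For $n\ge3$ and $\delta\le\delta_0$, let $a,b$ be the quantities $a_n,b_n$ with $\delta$ in place of $\delta_n$, and put
$$s=n\delta^{d+\alpha},\qquad p=F(\delta),\qquad v(p,t)=\int_0^p\min(u^{-1/\theta},t)\,du,\qquad\rho=\frac{n\,v(p,s)}{s^2}.$$
A subscript $n$ means that $\delta=\delta_n$. Note that $a\le s\le n$, that $s\lesssim np$, and that $b=s^{1+\theta}/n$ for $\theta<\infty$.

The function $v$ is nondecreasing and concave in each variable. For $\theta<\infty$ it equals $\int_0^t\min(p,y^{-\theta})\,dy$. We have $v(p,t)=pt$ for $t\le p^{-1/\theta}$, while for $t\ge p^{-1/\theta}$
$$v(p,t)\asymp\begin{cases}p^{1-1/\theta}&\text{if }1<\theta\le\infty,\\ 1+\ln(pt)&\text{if }\theta=1,\\ t^{1-\theta}&\text{if }\theta<1.\end{cases} \tag{6}$$
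The upper bounds in (6) hold for all $t>0$, with $\ln^+$ in place of $\ln$.

**Lemma 4.1.** (a) If $\theta<\infty$, then $b\ge a^\theta$, with equality in Case III.

(b) Suppose $a\ge1$. In Cases I and II, and for $\theta=\infty$, we have $\rho\lesssim1/a$. In Case III with $\theta<\infty$, we have $\rho\lesssim b^{-c}$.

(c) If $\rho_n\to0$, then $s_np_n^{1/\theta}\to\infty$ and $a_n\to\infty$.

*Proof.* For (a), we have $b=a^\theta\delta^{-\alpha(\theta-1)}$ in Case I and $b=a\ln n$ in Case II.

The first assertion of (b) follows from (6) and $ps\le n$. If $\theta<1$, then $\rho\lesssim1/b$. If $\ell=0$, then $p\asymp s/n$, so that $\rho\lesssim b^{-1/\theta}$ for $1<\theta<\infty$ and $\rho\lesssim(1+\ln b)/b$ for $\theta=1$.

For (c), the bound $v(p,s)\ge p\min(s,p^{-1/\theta})$ gives $\rho\gtrsim\min\{1,(sp^{1/\theta})^{-1}\}$. Hence $s_np_n^{1/\theta}\to\infty$, and (6) gives $\rho_n\gtrsim1/a_n$ in Case I and for $\theta=\infty$. If $\theta<\infty$, then $v(p_n,s_n)\ge s_n^{1-\theta}$ for large $n$, so $b_n\to\infty$. This settles Case III. In Case II, $ps\asymp b\delta^{-\alpha}$ and $n=b\delta^{-2(d+\alpha)}$. Therefore $\ln(p_ns_n)\gtrsim\ln n$, and again $\rho_n\gtrsim1/a_n$. □

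### 4.1. Sufficiency

Take a sequence in $\mathcal M_\theta$, and attach uniform variables $\xi_i$ to the $X_i$ as in (4), using independent $W_i$. This preserves stationarity and does not increase $\beta(k)$. Put
$$H_m(u)=\sum_{i\le m}(\mathbf 1_{\{\xi_i<u\}}-u),$$
so that $H_n(F(t))=n(\mu_n(B_t)-\mu(B_t))$.

**Lemma 4.2.** For each $\varepsilon\in(0,1]$ there are $c,C>0$ such that, whenever $\delta\le\delta_0$ and $a\ge C$,
$$P\Big(\max_{m\le2n}\ \sup_{u\le F(2\delta)}|H_m(u)|>\varepsilon s\Big)\le C\Big(e^{-ca}+\frac1b+n^{-c}\Big). \tag{7}$$

*Proof.* Write $\bar p=F(2\delta)\asymp p$.

Suppose first that $\theta=\infty$. The process $H_m(u)/(1-u)$ is a martingale in $u$, and $\Gamma_m=\sup_{u\le\bar p}\exp\{tH_m(u)/(1-u)\}$ is a submartingale in $m$. For $|t|\le1/2$, Doob's $L^2$ inequality and the binomial Laplace transform give
$$E\Gamma_{2n}\le4E\exp\{tH_{2n}(\bar p)/(1-\bar p)\}\le4e^{8n\bar pt^2}.$$
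By Doob's inequality in $m$, the probability in (7) is at most $8\exp(-t\varepsilon s+8n\bar pt^2)$ for $0<t\le1/2$. Take for $t$ a small multiple of the bounded quantity $s/(n\bar p)$. Since $s^2/(n\bar p)\asymp a$, this proves (7).

Now let $\theta<\infty$. Note that $n$, $s$ and $b$ are large when $a$ is large.

*Step 1: independent blocks.* Fix $\gamma\in(1/(1+\theta),1)$ and put $L=\lfloor\min(\varepsilon s/4,n^\gamma)\rfloor\ge1$. With $\gamma'=d/(d+\alpha)$ we have $\bar p\lesssim(s/n)^{\gamma'}$ and $L/s\le(L/s)^{\gamma'}$. Hence
$$nL^{-1-\theta}\lesssim\frac1b+n^{-c},\qquad\frac{L\bar p}s\lesssim(L/n)^{\gamma'}\le n^{-(1-\gamma)\gamma'}. \tag{8}$$

Cut $\{1,\dots,2n\}$ into blocks of length $L$. An incomplete block contributes at most $\varepsilon s/4$ to $|H_m(u)|$. Apply (A) separately to the odd and the even blocks. The exceptional events have probability $O(nL^{-1-\theta})$. It remains to bound
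$$P\Big(\max_{k\le m}\sup_{u\le\bar p}\Big|\sum_{i\le k}Z_i(u)\Big|>\frac{3\varepsilon s}8\Big).$$
Here $m\le2n/L$, $Z_i(u)=U_i(u)-Lu$, and the $U_i$ are independent copies of $u\mapsto\sum_{k\le L}\mathbf 1_{\{\xi_k<u\}}$. We write $Z_i(I)$ for the increment of $Z_i$ over an interval $I$.

*Step 2: variances and discretization.* Following an idea of Viennet [15], we dominate the variances by a measure. Let $\lambda$ be Lebesgue measure on $(0,1)$, let $P_k$ be the law of $(\xi_1,\xi_{k+1})$, and put
$$Q_k(A)=(P_k-\lambda\otimes\lambda)^+(A\times(0,1)),\qquad Q=\lambda+2\sum_{1\le k<L}Q_k .$$
Then
$$\operatorname{Cov}(\mathbf 1_A(\xi_1),\mathbf 1_A(\xi_{k+1}))\le Q_k(A)\le\min(\lambda(A),\beta(k)).$$
Consequently
$$EZ_i(I)^2\le LQ(I),\qquad\lambda\le Q\le2L\lambda,\qquad\bar Q:=Q((0,\bar p))\lesssim v(p,s).$$

For $0\le l\le J=\lceil2\log_2n\rceil$, divide $(0,\bar p)$ into $2^l$ intervals of equal $Q$-measure. These partitions are nested, and the intervals of level $J$ have length at most $2/n$. Since the $U_i$ are nondecreasing, restricting $u$ to the endpoints of these intervals changes the supremum by at most $2mL/n\le4\le\varepsilon s/8$. Let $\|\cdot\|$ be the maximum norm over these endpoints. We must bound the probability that $\max_{k\le m}\|\sum_{i\le k}Z_i\|>\varepsilon s/4$.

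*Step 3: the expected norm.* We claim that
$$E\Big\|\sum_{i\le m}Z_i\Big\|\lesssim(n\bar Q)^{1/2}+L\bar pJ^2. \tag{9}$$
By symmetrization we may multiply the $Z_i$ by independent random signs $e_i$. We split each term according to the event $\Omega_i=\{U_i(\bar p)>2L\bar p\}$.

For deterministic nonnegative nondecreasing functions $w_i$ on the grid,
$$E\Big\|\sum_ie_iw_i\Big\|\le2\Big(\sum_iw_i(\bar p)^2\Big)^{1/2}.$$
Indeed, write $w_i(u)=w_i(\bar p)P(t_i\le u)$ with auxiliary random points $t_i$. Use Jensen's inequality to condition on them, and apply Doob's inequality to the signs arranged in the order of the $t_i$.

On $\Omega_i$, the functions $U_i(u)$ and $Lu$ are nondecreasing and bounded by $2|Z_i(\bar p)|$. Applying the last inequality conditionally to each of them gives
$$E\Big\|\sum_ie_iZ_i\mathbf 1_{\Omega_i}\Big\|\lesssim(n\bar Q)^{1/2}.$$

For an interval $I$ of level $l$, the variables $e_iZ_i(I)\mathbf 1_{\Omega_i^c}$ are independent, centred and bounded by $2L\bar p$. Their total variance is at most $2n\bar Q2^{-l}$. By Bernstein's inequality, the expected maximum of the absolute value of their sum over the $2^l$ intervals is
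$$O\big(\{n\bar Q2^{-l}(l+1)\}^{1/2}+L\bar p(l+1)\big).$$
Each initial segment of the grid is a union of at most one interval from each level. Summing over $l$ proves (9).

By (8) and Lemma 4.1, the left side of (9) is at most $\varepsilon s/16$ when $a$ is large enough.

*Step 4: conclusion.* Apply (B) with $t=\varepsilon s/8$. For the maximum norm, $\Lambda$ is the largest variance of a coordinate of the sum, so $\Lambda\le2n\bar Q\lesssim\rho s^2$. The exponential term is therefore at most $e^{-c/\rho}$. By Lemma 4.1, this is $O(e^{-ca}+1/b)$.

Next, $\|Z_1\|\le|Z_1(\bar p)|+L\bar p$. With $\theta'=\min(\theta,1/2)$ and a large even $r$, (C) gives
$$EZ_1(\bar p)^r\lesssim L^{r-r\theta'/2}+L^{r-\theta}\lesssim L^{r-\theta}.$$
Thus the polynomial term in (B) is at most a constant times $nL^{-1-\theta}+n(L\bar p/s)^r$. By (8), this is $O(1/b+n^{-c})$ for $r$ large enough. □

**Lemma 4.3.** Put
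$$\omega_n=\sup_{0<t\le\delta_0}\frac{|\mu_n(B_t)-\mu(B_t)|}{\max(t,\delta_n)^{d+\alpha}}.$$
If $a_n\to\infty$, then $\omega_n\to0$ in probability. If (5) holds for every $\varepsilon>0$, then $\omega_n\to0$ almost surely.

*Proof.* In both cases $a_n\to\infty$. Let $2^j\le n<2^{j+1}$ with $j$ large, and let $\delta_n^*$ be the power of 2 in $(\delta_n/2,\delta_n]$. The event $\{\omega_n>\varepsilon\}$ is contained in the union of the events in (7) for the pairs $(2^j,\delta)$, where $\delta$ runs over the powers of 2 in $[\delta_n^*,\delta_0]$.

There are $O(j)$ such values of $\delta$. At $(2^j,\delta_n^*)$ we have $a\asymp a_n$ and $b\asymp b_n$, and both quantities are multiplied by a fixed factor larger than 1 when $\delta$ is doubled. The union therefore has probability
$$O\big(e^{-ca_n}+1/b_n+j2^{-cj}\big).$$
Together with Lemma 4.1(a), this proves the first assertion.

For fixed $j$ these unions are nested, the largest one corresponding to the smallest $\delta_n$. Hence
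$$P\Big(\max_{2^j\le n<2^{j+1}}\omega_n>\varepsilon\Big)\lesssim\max_{2^j\le n<2^{j+1}}\Big(e^{-ca_n}+\frac1{b_n}\Big)+j2^{-cj},$$
and the Borel–Cantelli lemma gives the second assertion. □

*Proof of* (iii) ⇒ (i) *in Theorems 3.1 and 3.2.* For $\delta_n\le\delta\le\delta_0/\tau^2$ and $i=0,1,2$, Equation (1) gives
$$\varphi_{n,\tau^i\delta}=\ell+C_x\tau^{i\alpha}\delta^\alpha+\delta^\alpha\{o(1)+O(\omega_n)\},$$
where $o(1)$ refers to $\delta\to0$. By Lemma 4.3, the ratio in (2) tends to $\tau^\alpha$ in the required mode. The same argument applies with $\delta=\delta_n'$. □

### 4.2. Necessity

We now work with the reference sequence. The next lemma is due to Doukhan et al. [8], and we include a short proof. It shows that (i) implies (ii) in both theorems.

**Lemma 4.4.** The reference sequence belongs to $\mathcal M_\theta$.

*Proof.* Only $\theta<\infty$ needs a proof, and it suffices to treat the chain. Its transition operator
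$$\Pi f=(1-q)f+\kappa q\langle q,f\rangle$$
on $L^2(0,1)$ is self-adjoint, is nonnegative definite and fixes the constants. If the chain starts from $\nu$, the probability of a jump at step $i$ is therefore
$$\kappa\langle q,\Pi^{i-1}q\rangle\ge\kappa\langle q,1\rangle^2=1/\kappa .$$
Decomposing according to the last jump, we see that the law after $k$ steps has density at least
$$\kappa^{-1}\sum_{i=1}^k(1-q)^{k-i}\kappa q=1-(1-q)^k.$$
Its distance to the uniform law is thus at most $\epsilon_k=\int_0^1(1-q(u))^k\,du=O(k^{-\theta})$.

The stationary chain makes no jump in its first $k$ steps with probability $\epsilon_k$. Conditioning on the initial state and the time of the first jump gives $\beta(2k)\le2\epsilon_k$. □

Put $\bar p_n=F(\tau^2\delta_n)\asymp p_n$, and define on $(0,1)$
$$g_n=\tau^{-d}\mathbf 1_{(0,F(\tau\delta_n))}-\mathbf 1_{(0,p_n)},\qquad h_n=\tau^{-2d}\mathbf 1_{(0,\bar p_n)}-\tau^{-d}\mathbf 1_{(0,F(\tau\delta_n))}-\tau^\alpha g_n.$$
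Let $D_n=\sum_{i\le n}g_n(\xi_i)$ and $G_n=\sum_{i\le n}h_n(\xi_i)$. The ratio in (2) equals $\tau^\alpha+G_n/D_n$. Consistency therefore forces $G_n/D_n\to0$ in the same mode.

The functions $g_n,h_n$ are uniformly bounded and vanish outside $(0,\bar p_n)$. By (1),
$$n\int g_n=O(s_n),\qquad n\int h_n=o(s_n).$$
On $(0,p_n)$, the function $h_n$ equals the constant $h_0=(1-\tau^{-d})(\tau^\alpha-\tau^{-d})>0$.

Let $Y_0,Y_1,\dots$ be the successive positions of the chain and $T_0,T_1,\dots$ the times spent there. The pairs $(Y_i,T_i)$, $i\ge1$, are independent copies of a pair $(Y,T)$. Here $Y$ has law $\nu$ and, given $Y$, the variable $T$ is geometric on $\{1,2,\dots\}$ with parameter $q(Y)$. In particular, $E[Tf(Y)]=\kappa\int f$ for bounded $f$. Put
$$S_{n,k}=\sum_{i=1}^kT_i\,\big(h_n(Y_i),g_n(Y_i)\big),\qquad m_n=\lfloor n/\kappa\rfloor .$$
Let $\zeta$ be the difference of two independent copies of $Th_n(Y)$. A sequence of integers is called *lacunary* if each term is at least twice the preceding one.

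**Lemma 4.5.** For large $n$, all $t,y>0$ and all integers $w\ge1$,
$$E[T\min(T,t);\,Y<\bar p_n]\lesssim v(p_n,t), \tag{10}$$
$$P\Big(\max_{k\le w}\|S_{n,k}-ES_{n,k}\|>yt\Big)\lesssim(y^{-1}+y^{-2})\frac{w\,v(p_n,t)}{t^2}, \tag{11}$$
$$E\min(\zeta^2,t^2)\asymp v(p_n,t)\qquad\text{if }t\ge p_n^{-1/\theta}. \tag{12}$$
Moreover, suppose that $t_n\gtrsim s_n$ and $nv(p_n,t_n)\lesssim t_n^2$ along a lacunary sequence. Then, along this sequence,
$$(G_n,D_n)-S_{n,m_n}=o(t_n)\qquad\text{almost surely.} \tag{13}$$

*Proof.* Given $Y=u$, the mean of $T\min(T,t)$ is at most $\min(2/q(u)^2,t/q(u))$. Integrating against $\nu$ gives (10), and also the upper bound in (12).

For (11), split each summand according to whether $T_i\le t$. Apply Kolmogorov's maximal inequality to the centred first part and Markov's inequality to the sum of the norms of the centred second part, and use (10).

Given $Y=u$, we have $T\ge1/(2q(u))$ with probability at least $1/2$. Consider the event where the first copy of $Y$ is below $p_n$ and the second is above $\bar p_n$. On this event $|\zeta|=h_0T$, so
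$$E\min(\zeta^2,t^2)\gtrsim\int_0^{p_n}q(u)\min(1/q(u),t)^2\,du .$$
For $\theta=\infty$ and $t\ge1$ the integral is $p_n=v(p_n,t)$. For $\theta<\infty$, splitting it at $u=t^{-\theta}\le p_n$ shows that it is at least $v(p_n,t)/\kappa$. This proves (12).

The variable $T$ has a finite moment of some order larger than 1. By the Marcinkiewicz–Zygmund law, there is $\eta\in(0,1)$ such that $T_0+\dots+T_k=\kappa k+o(k^{1-\eta})$ almost surely. The index $M_n$ of the sojourn containing time $n$ thus satisfies $M_n-m_n=o(n^{1-\eta})$.

For large $n$ we have $Y_0>\bar p_n$, and then $(G_n,D_n)$ lies on the segment joining $S_{n,M_n-1}$ and $S_{n,M_n}$. It therefore suffices to control $S_{n,k}-S_{n,m_n}$ for $|k-m_n|\le n^{1-\eta}$. The means of these differences are $O(n^{-\eta}s_n)=o(t_n)$. By (11), their centred maximum exceeds $yt_n$ with probability $O(n^{-\eta})$ for each fixed $y>0$. These probabilities are summable along a lacunary sequence, which gives (13). □

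*Proof of* (ii) ⇒ (iii) *in Theorem 3.1.* The estimator vanishes when $B_{\tau^2\delta_n}$ contains no observation. This event has probability at least $(1-\bar p_n)(1-\bar p_n^{\,\kappa})^n$. Hence consistency implies $np_n^\kappa\to\infty$.

Let $t_n$ be the unique positive solution of $nv(p_n,t_n)=t_n^2$. The decreasing function $t\mapsto nv(p_n,t)/t^2$ takes the value $np_n^\kappa$ at $p_n^{-1/\theta}$. So $t_n\ge p_n^{-1/\theta}$ for large $n$.

We show that $t_n=o(s_n)$. Otherwise $t_n\gtrsim s_n$ along a lacunary sequence, to which we restrict attention. By (11) and (13), $D_n=O_P(t_n)$. Consistency then gives $G_n=o_P(t_n)$. By (13) and symmetrization, the sum of $m_n$ independent copies of $\zeta/t_n$ tends to zero in probability.

The characteristic function $\psi_n$ of $\zeta/t_n$ is nonnegative, and $\psi_n^{m_n}\to1$ uniformly on $[0,1]$. Thus $m_n\int_0^1(1-\psi_n)\to0$, which means that
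$$m_nE\min(\zeta^2/t_n^2,1)\to0.$$
But by (12) this quantity is of order $nv(p_n,t_n)/t_n^2=1$, a contradiction.

Since $v(p,t)/t$ is nonincreasing in $t$, we get $\rho_n\le t_n/s_n\to0$. Lemma 4.1(c) completes the proof. □

*Proof of* (ii) ⇒ (iii) *in Theorem 3.2.* By Theorem 3.1, $a_n\to\infty$. Hence $\rho_n\to0$ and $s_np_n^{1/\theta}\to\infty$ by Lemma 4.1. By (11), the following holds uniformly in $k\le m_n$, with probability tending to one:
$$\text{the first coordinate of }S_{n,k}\text{ is }o(s_n)\text{ and the second is }O(s_n). \tag{14}$$

*Step 1: a Borel–Cantelli argument.* Let $(n_j)$ be lacunary. At $n=n_j$ we abbreviate $s_n,p_n,a_n,b_n$ to $s,p,a,b$. Put
$$I_j=\{i:m_{n_{j-1}}<i\le m_{n_j}\},\qquad(G_j',D_j')=S_{n_j,m_{n_j}}-S_{n_j,m_{n_{j-1}}},$$
so that $|I_j|\asymp n_j$. Let $E_j$ be events determined by the pairs $(Y_i,T_i)$, $i\in I_j$, and suppose that $\sum_jP(E_j)=\infty$. We claim that, for every $\eta>0$, almost surely there are infinitely many $j$ for which
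$$E_j\text{ occurs},\qquad|G_{n_j}-G_j'|\le\eta s,\qquad|D_{n_j}-D_j'|\le Cs. \tag{15}$$

The argument is classical (compare [12, Lemma 3.4]). Let $A_j$ be the event that the two coordinates of $S_{n_j,m_{n_{j-1}}}$ are bounded in absolute value by $\eta s/2$ and $Cs/2$. By (14), $P(A_j)\to1$ for a suitable $C$. Moreover $A_j$ is independent of $(E_i)_{i\ge j}$. Decomposing according to the last $E_j$ that occurs, we obtain
$$P\Big(\bigcup_{j=J}^{J'}(A_j\cap E_j)\Big)\ge\inf_{j\ge J}P(A_j)\;P\Big(\bigcup_{j=J}^{J'}E_j\Big).$$
The $E_j$ are independent. Letting $J'\to\infty$ and then $J\to\infty$, and using (13) with $t_n=s_n$, proves the claim.

If either part of the series (5) diverges, it diverges along a lacunary sequence. To see this, choose a maximizing $n$ in each dyadic block and keep either the even or the odd blocks.

*Step 2: the polynomial part.* Suppose that $\theta<\infty$ and that $\sum_j1/b_{n_j}=\infty$ along a lacunary sequence. Call an index $i\in I_j$ *long* if $Y_i<p$ and $T_i>s$. By (10), the expected number of long indices is $O(\rho_{n_j})=o(1)$. For large $j$ we have $s^{-\theta}\le p$, and $s\to\infty$. Integrating over $1/(2s)\le q(Y)\le1/s$ gives
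$$P(Y<p,\ s<T\le2s)\gtrsim s^{-1-\theta}.$$

For $i\in I_j$, consider the event that $i$ is the only long index, that $T_i\le2s$, and that the sum of the other terms in $(G_j',D_j')$ obeys (14). These events are disjoint. By independence, each has probability $\gtrsim s^{-1-\theta}$. For a suitable $C'$, they are all contained in
$$E_j=\{|G_j'|\ge h_0s/2,\ |D_j'|\le C's\}.$$
Hence $P(E_j)\gtrsim n_js^{-1-\theta}=1/b$.

Apply (15) with $\eta=h_0/4$. Almost surely, $|G_{n_j}|\ge h_0s/4$ and $|D_{n_j}|\le(C+C')s$ infinitely often. This contradicts strong consistency. So the polynomial part of (5) converges.

In Case III with $\theta<\infty$ the proof is now complete, because $e^{-\varepsilon a}\lesssim a^{-\theta}=1/b$.

*Step 3: the exponential part.* We are left with Cases I and II, and with $\theta=\infty$. Suppose that $\sum_je^{-\varepsilon a_{n_j}}=\infty$ along a lacunary sequence. We may decrease $\varepsilon$ so that $2\varepsilon\le c$, where $c$ is the constant in (7) for the threshold $s$. We may also discard the indices with $a_{n_j}>\sqrt{n_j}$, whose contribution is finite. Since the terms tend to zero, we can pass to a subsequence for which
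$$\sum_je^{-\varepsilon a_{n_j}}=\infty,\qquad\sum_je^{-2\varepsilon a_{n_j}}<\infty. \tag{16}$$
It suffices to retain successive finite groups of terms, the $k$th group having sum in $[1,2]$ and all its terms below $2^{-k}$.

Apply Lemma 4.2 with $\delta=\tau\delta_{n_j}$. By (16) and Step 2, its bounds are summable, so $D_{n_j}=O(s)$ almost surely. Strong consistency then gives $G_{n_j}=o(s)$ almost surely. By Step 1,
$$\sum_jP(|G_j'|>\eta s)<\infty\qquad\text{for every }\eta>0. \tag{17}$$

Put $K=s/a$. For large $j$ we have
$$K\ge p^{-1/\theta},\qquad v(p,K)\asymp\frac{s^2}{n_ja}. \tag{18}$$
Indeed, write $\delta=\delta_{n_j}$. In Case I, $K=\delta^{-\alpha-d/\theta}$, and both sides of the second relation are of order $\delta^{d-d/\theta}$ by (6). If $\theta=\infty$ and $\ell=0$, then $K=1$ and both sides are of order $\delta^{d+\alpha}$. In Case II, $pK\asymp\delta^{-\alpha}\ln n_j$, and $\ln(1/\delta)\asymp\ln n_j$ because $1\le a\le\sqrt{n_j}$. Both sides are then of order $\ln n_j$.

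Let $\widetilde G_j$ be the sum of $|I_j|$ independent copies of $\max(-K,\min(\zeta,K))$. Symmetrization and the contraction principle [10, Theorem 4.4], applied conditionally on the absolute values of the copies of $\zeta$, give
$$P(|G_j'|>\eta s)\ge\tfrac14P(|\widetilde G_j|>2\eta s).$$
By (12) and (18), $B^2=E\widetilde G_j^{\,2}\asymp s^2/a$. For $t=2\eta s$ we have $t/B\to\infty$ and $tK/B^2\asymp\eta$, where the implied constants do not depend on $\eta$. So (D) applies for small $\eta$ and large $j$, and yields
$$P(|G_j'|>\eta s)\ge\tfrac14e^{-C\eta^2a}.$$
If also $C\eta^2\le\varepsilon$, then (16) contradicts (17). □

### 4.3. The corollaries

*Proof of Corollary 3.3.* In Case I with $\theta<\infty$, we have $b=a^\theta\delta^{-\alpha(\theta-1)}$ and $n=a\delta^{-(d+2\alpha+d/\theta)}$. Thus $b\ge n^c$ when $a\ge1$, and the polynomial part of (5) converges as soon as $a_n\to\infty$.

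The condition $a_n/\ln\ln n\to\infty$ clearly makes the exponential part converge. Conversely, if $(a_n)$ is nondecreasing, convergence forces $je^{-\varepsilon a_{2^j}}\to0$ for every $\varepsilon>0$, so that $a_n/\ln\ln n\to\infty$. This proves (a).

Part (b) follows from $b=a^\theta$.

For (c), if $\theta>1$, then $a_n\ge n\delta_n^{2(d+\alpha)}$ for large $n$, so $a_n/\ln n\to\infty$. When $\theta<\infty$, also $b_n\ge(\ln n)^\theta$ for large $n$. Hence (5) holds. The last assertion is Theorem 3.1 in Case II. □

*Proof of Corollary 3.4.* We argue on the event $\{\omega_n\to0\}$, passing to subsequences in the case of convergence in probability. Note that $k_n\ge a_n\to\infty$ and $s_n=k_n\delta_n^\alpha=o(k_n)$.

For fixed $y>0$ we have $n\mu_n(B_{y\delta_n})\sim V_d\ell y^dk_n$. So, for $k=\lfloor\tau^ik_n\rfloor$ and $i=0,1,2$,
$$R_k/\delta_n\to y_i=(\tau^i/(V_d\ell))^{1/d}.$$
Also $n\mu_n(B_{R_k})<k\le n\mu_n(B_t)$ for all $t>R_k$. Letting $t\downarrow R_k$ and using (1) and Lemma 4.3, we obtain
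$$k=nV_dR_k^d(\ell+C_xR_k^\alpha)+o(s_n).$$
Hence $f_k=\ell+C_xy_i^\alpha\delta_n^\alpha+o(\delta_n^\alpha)$, and the ratio defining $\bar\alpha_n$ tends to $\tau^{\alpha/d}$. □

## 5. EXAMPLES

### 5.1. Regular sequences of radii

Take $d=1$, $\alpha=1/2$ and $\ell>0$, as at the origin in both examples of [4]. Let $\delta_n=n^{-r}$ with $r>0$. For independent observations, Theorem 2.1 gives strong consistency when $r<1/3$. By Theorems 3.1 and 3.2, weak and strong consistency on $\mathcal M_\theta$ both hold exactly in the following ranges.

| Observations | Exact range |
|---|---|
| independent | $r<1/2$ |
| $1\le\theta<\infty$ | $r<\theta/(2\theta+1)$ |
| $0<\theta\le1$ | $r<2\theta/(3\theta+3)$ |

The two modes of convergence separate near the boundary. For independent observations and $\delta_n^2=(\ln\ln n)^r/n$, weak consistency holds if and only if $r>0$, and strong consistency if and only if $r>1$. On $\mathcal M_{1/2}$, with $\delta_n^{9/2}=(\ln n)^r/n$, the corresponding conditions are $r>0$ and $r>2$.

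### 5.2. Irregular sequences of radii

No condition of iterated logarithm type is necessary in general, even for monotone radii. Consider independent observations and $\ell>0$. Let $n_1<n_2<\cdots$ be powers of 2, and put
$$\delta_n^{d+2\alpha}=k/n_k\qquad\text{for }n_k\le n<n_{k+1}.$$
Then $(\delta_n)$ is nonincreasing and tends to zero. The series (5) is bounded by $\sum_k\sum_{i\ge0}\exp(-\varepsilon k2^i)$, so $\widehat\alpha_n$ is strongly consistent. Yet $a_{n_k}=k$, and $(n_k)$ may grow as fast as we please. If the numerator $k$ is replaced by $\ln(k+1)$, the estimator is weakly but not strongly consistent.

Finally, both terms of (5) are needed in Case II. If $a_n=\ln\ln n\,\ln\ln\ln n$ for large $n$, the exponential part converges for every $\varepsilon>0$ and the polynomial part diverges. If $a_n=\ln\ln n$ for $n=2^{k^2}$, $k\ge2$, and $a_n=\ln n$ otherwise, the polynomial part converges and the exponential part diverges for small $\varepsilon$.

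## REFERENCES

[1] J. Beirlant, A. Berlinet, and G. Biau: Higher order estimation at Lebesgue points. Ann. Inst. Statist. Math. *60* (2008), 651–677.

[2] H. C. P. Berbee: Random Walks with Stationary Increments and Renewal Theory. Math. Centre Tracts 112, Amsterdam 1979.

[3] A. Berlinet and R. Servien: Necessary and sufficient condition for the existence of a limit distribution of the nearest neighbour density estimator. J. Nonparametr. Statist. *23* (2011), 633–643.

[4] A. Berlinet and R. Servien: Empirical estimator of the regularity index of a probability measure. Kybernetika *48* (2012), 589–599.

[5] J. Dedecker, S. Gouëzel, and F. Merlevède: Large and moderate deviations for bounded functions of slowly mixing Markov chains. Stoch. Dyn. *18* (2018); arXiv:1607.06224.

[6] L. de Haan, C. Mercadier, and C. Zhou: Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. Finance Stoch. *20* (2016), 321–354.

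[7] P. Deheuvels: Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. C. R. Acad. Sci. Paris Sér. A *278* (1974), 1217–1220.

[8] P. Doukhan, P. Massart, and E. Rio: The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincaré Probab. Statist. *30* (1994), 63–82.

[9] U. Einmahl and D. Li: Characterization of LIL behavior in Banach space. Trans. Amer. Math. Soc. *360* (2008), 6677–6693; arXiv:math/0608687.

[10] M. Ledoux and M. Talagrand: Probability in Banach Spaces. Springer, Berlin 1991.

[11] Yu. V. Prokhorov: Some remarks on the strong law of large numbers. Theory Probab. Appl. *4* (1959), 204–208.

[12] W. E. Pruitt: General one-sided laws of the iterated logarithm. Ann. Probab. *9* (1981), 1–48.

[13] E. Rio: Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin 2017.

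[14] D. Varron: Some uniform in bandwidth functional results for the tail uniform empirical and quantile processes. arXiv:1201.5517.

[15] G. Viennet: Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Related Fields *107* (1997), 467–492.
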